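# On the Least Work of the Multiplier Methods with Approximate Minimization

Claude

*Autonomous unpublished manuscript*

**I. Introduction.** How accurately the intermediate problems of a multiplier method should be solved has been studied by Bertsekas [1], Tapia [2] and Nguyen Dinh Hoa [3]. The Hestenes–Powell method keeps its linear rate if the gradient of the augmented Lagrangian is made small in comparison with the constraint violation [1], and [3] takes up the same question for other update formulae. In these papers, and in recent complexity analyses such as [4], [5], the update is chosen first and the tolerances are fitted to it. Alfeld [6] and Van Dessel and Glineur [7] optimize the tolerances, again for a given outer iteration. Brent [8] compared several methods for one scalar equation when a function value with $b$ digits costs $b^\alpha$. Bounds valid for all methods are known when exact evaluations are counted [9], [10]. We know of no earlier result that optimizes the update and the tolerances together.

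Here we do this for a fixed penalty constant and for problems whose Hestenes–Powell map is a contraction with Lipschitz derivative near the solution. We admit every deterministic method that uses values and first derivatives at the approximate minimizers. A minimization with gradient tolerance $2^{-b}$ is charged the work $b^\alpha$. For $\alpha=1$, the Hestenes–Powell method with tolerances proportional to the error needs work of order $d^2$ to find $d$ binary digits of the multiplier. We prove (Proposition 2.3) that with $m$ constraints the least worst-case work is

$$2d\log_2 M+O(d\log\log M),\qquad M=\min(m,d)\to\infty .$$

For $\alpha>1$ it is $(c_\alpha+o(1))d^\alpha$, with an explicit constant. The tolerances of the optimal method oscillate, and they have to. For $\alpha=1$, every admitted method that never loosens its tolerance needs work of order at least $d\min(\sqrt m,\,d/\log d)$ (Proposition 4.3).

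The case $\alpha=1$ describes a linearly convergent routine that is started afresh at each call. Larger $\alpha$ arise when the cost of its steps grows with the precision. This measure gives no credit for warm starts, which can bring the total number of inner steps down to $O(d)$. Updates that use second derivatives, such as those of Buys and Tapia, are outside our lower bounds.

Our method combines known devices: inexact Newton steps [11], difference approximations of Jacobian–vector products [12], and Kiełbasiński's binary cascade of iterative refinements for linear systems [13]. The lower bound uses a resisting oracle in the manner of Nemirovsky and Yudin [14], followed by the entropy count familiar from coding theory. Its new feature is a single problem that resists at all levels of accuracy at once.

**II. The multiplier method.** We consider the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad g(x)=0, \tag{1}$$

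with smooth $f:R^n\to R$ and $g:R^n\to R^m$. Let $x^*$ be a solution with multiplier $u^*$. For a fixed $C>0$ put

$$L(x,u,C)=f(x)+u^Tg(x)+\frac C2\|g(x)\|^2 .$$

Let $x(u)$ be the minimizer of $L(\cdot,u,C)$ in a neighborhood $V$ of $x^*$. The exact Hestenes–Powell method iterates the map

$$G(u)=u+C\,g(x(u)),$$

which has the fixed point $u^*$. Replacing $f$ by $f+(u^0)^Tg$, we may assume that the initial multiplier is $u^0=0$.

DEFINITION 2.1. Fix $0<q<1$, $K\ge1$ and $\rho>0$. A problem (1) with $m$ constraints and any number of variables belongs to the class $\mathcal P_m$ if $\|u^*\|\le\rho$ and, for all $u,v$ in $\Omega=\{u:\|u-u^*\|\le2\rho\}$ and all $x\in V$,

$$\|G'(u)\|\le q, \tag{2}$$

$$\|G'(u)-G'(v)\|\le K\|u-v\|, \tag{3}$$

$$C\|g(x)-g(x(u))\|\le K\|\nabla_xL(x,u,C)\| . \tag{4}$$

These are the usual local conditions. They hold, for suitable constants and a close enough initial multiplier, if $x^*$ is a nonsingular solution, the second derivatives are locally Lipschitz and $C$ is large enough (see [15], Chapter 2).

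A *minimization with $b$ digits* at $u$, where $b\ge1$ is real, returns an arbitrary $x\in V$ such that

$$\|\nabla_xL(x,u,C)\|\le2^{-b}. \tag{5}$$

By (4), the vector $\tilde G(u)=u+Cg(x)$ then satisfies

$$\|\tilde G(u)-G(u)\|\le K2^{-b}\qquad(u\in\Omega). \tag{6}$$

DEFINITION 2.2. A *first-order multiplier method* is a deterministic algorithm of the following form. It may know $n$, $m$, the required accuracy and the constants $C,q,K,\rho$.

Step 1. From the data recorded so far, either stop and output a vector $\hat u$, or choose $u$ and $b$.

Step 2. Perform a minimization with $b$ digits at $u$, obtaining $x$.

Step 3. Record $x$, $f(x)$, $g(x)$, $\nabla f(x)$, $\nabla g(x)$ and return to Step 1.

The *work* of a run is the sum of $b^\alpha$ over its minimizations. The arithmetic of Step 1 is exact and free. The method *finds $d$ digits* if it stops with $\|\hat u-u^*\|\le2^{-d}$ for every problem in $\mathcal P_m$ and all answers allowed by (5). Let $W_\alpha(m,d)$ be the infimum, over such methods, of the worst-case work.

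From now on logarithms are to base 2. Constants may depend on $C,q,K,\rho,\alpha$, but not on $n,m,d$. For $\alpha>1$ put

$$\kappa=\frac{2^\alpha}{1-2^{1-\alpha}},\qquad c_\alpha=\min_{1/2\le\xi<1}\frac{1+\kappa(1-\xi)^\alpha}{1-\xi^\alpha}. \tag{7}$$

PROPOSITION 2.3. *As $M=\min(m,d)\to\infty$,*

(i) $W_1(m,d)=2d\log M+O(d\log\log M)$;

(ii) $W_\alpha(m,d)=(c_\alpha+o(1))\,d^\alpha$ *for every fixed $\alpha>1$.*

For example, $c_2=(1+\sqrt{33})/2=3.37\ldots$. The upper bounds are proved in Section III and the lower bounds in Section IV. Once $\hat u$ is known, one more minimization with $d$ digits gives a point $x$ with $\|g(x)\|=O(2^{-d})$, by (2) and (4).

**III. A multiplier method with oscillating tolerances.** Put $A=G'(u^*)$. We apply Newton's method to the equation $G(u)=u$, so we must solve systems with the matrix $I-A$. Products with $A$ can be obtained from rough minimizations at multipliers that are deliberately moved away from $u^*$.

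LEMMA 3.1. *Let $s\ge0$ and $h=2^{-s}\min(\rho,1/(4K))$. Suppose that $\|u-u^*\|\le h$ and that $G(u)$ is known with error at most $Kh^2$. Then, for any $v$, one minimization with $2s+O(1)$ digits gives $Av$ with error at most $2^{-s}\|v\|$.*

Proof. We may assume that $\|v\|=1$. Minimize at $u+hv\in\Omega$ with tolerance $h^2$. By (3),

$$\|G(u+hv)-G(u)-hAv\|\le2Kh^2 .$$

The two approximate values of $G$ add an error of at most $2Kh^2$. Hence their difference quotient is within $4Kh\le2^{-s}$ of $Av$. ∎

We call this a *product of precision $s$*.

LEMMA 3.2. *Let $s$ be large and $p\in R^m$. Products of precision at most $s+O(1)$ suffice to find $v$ with*

$$\|p-(I-A)v\|\le\tfrac13\,2^{-s}\|p\| . \tag{8}$$

*This can be done in either of two ways.*

(a) *With $(1+o(1))s/\log(1/q)$ minimizations. Their work is at most $2s\log s+O(s\log\log s)$ for $\alpha=1$, and at most $(\kappa+o(1))s^\alpha$ for $\alpha>1$.*

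(b) *If $m\ge2$, $s\ge m\log m$ and $\alpha=1$, with work at most $2s\log m+O(s)$.*

Proof. Write $s=2^\lambda\sigma$, with an integer $\lambda$ to be chosen, and put $\theta_i=\frac13 2^{-2^i\sigma}$. Thus $\theta_i=3\theta_{i-1}^2$. A *solver of level $i$* turns any $p$ into a vector $v$ with $\|p-(I-A)v\|\le\theta_i\|p\|$. From a solver $S$ of level $i-1$ we build one of level $i$ as follows.

Step 1. Compute $v_1=S(p)$.

Step 2. Compute $p_1$ within $\theta_{i-1}^2\|p\|$ of $p-(I-A)v_1$.

Step 3. Return $v_1+S(p_1)$.

Since $\|p_1\|\le2\theta_{i-1}\|p\|$, the final residual is at most $3\theta_{i-1}^2\|p\|$, as required. Since $\|v_1\|\le2\|p\|/(1-q)$, Step 2 takes one product of precision $2^i\sigma+O(1)$.

The solver of level $\lambda$ gives (8). It calls the solver of level 0 exactly $2^\lambda$ times, and makes $2^\lambda-1$ further minimizations of total work

$$\sum_{j=0}^{\lambda-1}2^j\big(2^{1-j}s+O(1)\big)^\alpha . \tag{9}$$

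For $\alpha=1$ this is $2s\lambda+O(2^\lambda)$. For $\alpha>1$ and $\sigma\to\infty$ it is at most $(\kappa+o(1))s^\alpha$. It remains to supply level 0.

(a) Choose $\lambda$ so that $\log\log s\le\sigma<2\log\log s$. Starting from $v_0=0$, iterate $v_{t+1}=p+Av_t$ with products of precision $s'$. Put $v^*=(I-A)^{-1}p$ and $e_t=\|v_t-v^*\|$. Then

$$e_{t+1}\le qe_t+2^{-s'}(e_t+\|v^*\|).$$

If $2^{1-s'}\le1-q$, induction gives $e_t\le\|v^*\|$, and therefore

$$e_t\le\Big(q^t+\frac{2^{1-s'}}{1-q}\Big)\frac{\|p\|}{1-q}.$$

The residual is at most $2e_t$. So $s'=\sigma+O(1)$ and $t=\sigma/\log(1/q)+O(1)$ give a solver of level 0. All its calls together make $s/\log(1/q)+O(s/\sigma)$ minimizations, of work $O(s\sigma^\alpha)$. With (9) this proves (a).

(b) Take $\lambda=\lceil\log m\rceil$. Compute once the $m$ columns of $A$, with precision $\sigma+\frac12\log m+O(1)$, so that the resulting matrix satisfies $\|\tilde A-A\|\le\theta_0(1-q)/2$. The work is $O(m\sigma+m\log m)=O(s)$. We have $\|(I-\tilde A)^{-1}\|\le2/(1-q)$, so $p\mapsto(I-\tilde A)^{-1}p$ is a solver of level 0 that needs no further minimization. With (9) this proves (b). ∎

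Up to bounded terms, the successive executions of Step 2 use $4\sigma,8\sigma,4\sigma,16\sigma,4\sigma,8\sigma,4\sigma,\ldots$ digits. Accurate minimizations are rare, and each of them is followed by rough ones.

PROPOSITION 3.3. *The upper bounds of Proposition 2.3 hold for methods that use only the values $g(x)$. Moreover, for $\alpha=1$ and every $m$, one can find $d$ digits with work at most $2d\log d+O(d\log\log d)$ and with at most $(1+o(1))d/\log(1/q)$ minimizations.*

The last number is asymptotically the number of steps that (2) guarantees for the Hestenes–Powell method with exact minimization.

Proof. Fix $\xi\in(\frac12,1)$; the constants in this proof may depend on it. Choose $c$ with $K2^{-c}\le(1-q)/3$. We describe a stage that passes from $\|u-u^*\|\le2^{-\xi a}$ to the accuracy $2^{-a}$. It works for all $a$ above a sufficiently large constant $a_*$.

Minimize at $u$ with $a+c$ digits and put $p=\tilde G(u)-u$. By (3), (6) and $2\xi>1$,

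$$\|p-(I-A)(u^*-u)\|\le K2^{-2\xi a}+K2^{-a-c}\le\tfrac23(1-q)2^{-a}.$$

In particular $\|p\|\le3\cdot2^{-\xi a}$.

Apply Lemma 3.2 with $s=(1-\xi)a+c$. Its products use steps $h\ge2^{-(1-\xi)a-O(1)}$. Since $1-\xi<\frac12<\xi$, we have $2^{-\xi a}\le h$ and $2^{-a-c}\le h^2$ for $a\ge a_*$. Thus Lemma 3.1 applies at $u$ to all of them. The residual in (8) is at most $2^{-a-c}\le\frac13(1-q)2^{-a}$. Hence

$$\|(I-A)(u+v-u^*)\|\le(1-q)2^{-a},$$

and $\|u+v-u^*\|\le2^{-a}$.

We run these stages, in increasing order of $a$, for all $a=\xi^jd\ge a_*$, $j=0,1,\ldots$. By (2) and (6), the starting point of the first stage is obtained from $u^0=0$ by $O(1)$ Hestenes–Powell steps with $O(1)$ digits. The numbers $s$ of the stages are at most $d$, and their sum is at most $d+O(\log d)$.

Let $\alpha=1$. The minimizations that open the stages have total work $O(d)$. Using (a) in every stage gives the second assertion. For the first, use (b) when $s\ge m\log m$, in which case $M=m$. Use (a) otherwise, in which case $s\le M\log M$. Each linear system then costs at most $2s\log M+O(s\log\log M)$, and summation gives the upper bound in (i).

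Let $\alpha>1$ and use (a) throughout. The total work is at most

$$\big(1+\kappa(1-\xi)^\alpha\big)\sum_{j\ge0}(\xi^jd)^\alpha+o(d^\alpha).$$

Taking the infimum over $\xi$ gives the upper bound in (ii). ∎

**IV. Lower bounds for the work.** In Lemma 3.1, a minimization with $b$ digits supplies about $b/2$ digits of a correction. The next lemma shows that no method does essentially better. During any stretch of minimizations with at most $B$ digits, the accuracy either gains at most about $B/2$ digits or stays below about $B$ digits.

For given $b_1,\ldots,b_l$ we write

$$B_{jk}=\max_{j<i<k}b_i,\qquad B_{j,j+1}=0 .$$

LEMMA 4.1. *There is a constant $\beta_0$ with the following property. Let $N\ge1$ be an integer, $m\ge2N+2$ and $\beta\ge\max(\beta_0,\log N)$. Call a minimization fine if it has more than $\beta$ digits. Then every first-order multiplier method that finds $d$ digits has a run on a problem of $\mathcal P_m$ for which one of the following holds.*

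(A) *More than $N$ minimizations are fine.*

(B) *The fine minimizations have $b_1,\ldots,b_l$ digits, in this order, and there are numbers $0=a_0\le a_1\le\dots\le a_{l+1}=d$ with*

$$a_k\le\max\big(a_j+\tfrac12B_{jk},\,B_{jk}\big)+8\beta\qquad(0\le j<k\le l+1). \tag{10}$$

Proof. We build the problem while the method runs, keeping all earlier answers valid.

*The problems.* Put

$$D=\frac{C}{1-q/2},\qquad D_1=\max(1,D),\qquad r=\frac{2^{-\beta}}{D_1},\qquad\tau=r^5 .$$

Then $Nr\le1$, and $r$ is as small as we wish if $\beta_0$ is large. The variables are $x=(z,w)$, where $z=(y,y_0)\in R^m\times R$ and $w\in R^N$. We take $V=R^n$ and

$$g(x)=y,\qquad f(x)=D\Big(\tfrac12\|z\|^2+\Phi(z)+\tfrac12\|w-\psi(z)\|^2\Big)-\tfrac C2\|y\|^2 . \tag{11}$$

The smooth functions $\Phi$ and $\psi=(\psi_1,\ldots,\psi_N)$ are initially zero. At all times they will be supported in $\|z\|<r$, and their derivatives up to order three will have norm $O(r)$.

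Every such problem satisfies (2)–(4) for all $u$. Indeed, with $\bar u=(-u/D,0)\in R^{m+1}$,

$$\nabla_zL=D\big(z+\nabla\Phi(z)-\bar u-\psi'(z)^T(w-\psi(z))\big),\qquad\nabla_wL=D(w-\psi(z)). \tag{12}$$

So $x(u)$ is determined by $z+\nabla\Phi(z)=\bar u$ and $w=\psi(z)$. It follows that $G'=(1-C/D)I+O(r)=\frac q2I+O(r)$ and $G''=O(r)$. This gives (2) and (3). By (12), at any $x$,

$$\|z+\nabla\Phi(z)-\bar u\|\le(1+O(r))\|\nabla_xL\|/D .$$

Since $\nabla^2\Phi=O(r)$ and $C/D<1\le K$, this gives (4).

*Minimizations that are not fine.* We answer with $z=(-u/D,r)$ and $w=0$. This point lies outside the supports of $\Phi$ and $\psi$, so its data are unaffected by all later changes. It satisfies (5), because $\|\nabla_xL\|=Dr\le2^{-\beta}$.

*Fine minimizations.* Let the $k$-th fine minimization be requested at $u^k$ with $b_k$ digits. Put $\varepsilon_k=2^{-b_k}/D_1$, and denote our answer by $(z^k,w^k)$. For a function $\pi$ on $R^{m+1}$ let

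$$|\pi|_*=\sup_z\max\big(\|\nabla\pi(z)\|,\ \|\nabla^2\pi(z)\|,\ \|z\|\,\|\nabla^3\pi(z)\|\big).$$

Along with the answers we construct orthonormal vectors $\nu_k\in R^m\times\{0\}$ and functions $\pi_k$ such that

$$\pi_k(0)=\delta_k>0,\qquad|\pi_k|_*\le3,\qquad|\pi_k(z^i)|\le\varepsilon_i\quad(1\le i\le k). \tag{13}$$

After step $k$, both $\pi_k$ and $\Phi$ will depend only on $\|z\|$ and $\nu_1^Tz,\ldots,\nu_k^Tz$. We start with $\pi_0\equiv1$. Fix a smooth radial function $\chi$ with values in $[0,1]$, equal to 1 for $\|z\|\le\frac12$ and supported in $\|z\|<1$. Its derivatives are bounded independently of $m$.

At step $k\le N+1$, choose a unit vector $\nu_k\in R^m\times\{0\}$ orthogonal to $\bar u^k$ and to all $z^i$ and $\nu_i$ with $i<k$. These are $2k-1<m$ conditions. For $0\le j<k$ put $\gamma_j=\frac r2\,2^{-B_{jk}/2}$, and define

$$\delta_k=\tau\max_{0\le j<k}\min(\gamma_j\delta_j,\gamma_j^2). \tag{14}$$

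Take an index $j$ that attains the maximum and write $\gamma=\gamma_j$. Put

$$\theta=\min(\gamma,\gamma^2/\delta_j),\qquad\lambda_k(z)=\tau\theta\,\chi(z/\gamma)\,\pi_j(z).$$

Then $\lambda_k(0)=\delta_k$. On the ball $\|z\|\le\gamma$, (13) gives $\theta|\pi_j|\le4\gamma^2$ and $\theta\|\nabla\pi_j\|\le3\gamma$. Leibniz's rule therefore yields

$$|\lambda_k|\le4\tau\gamma^2,\qquad|\lambda_k|_*=O(\tau). \tag{15}$$

We also have

$$|\lambda_k(z^i)|\le\tau\varepsilon_i\qquad(i<k). \tag{16}$$

For $i\le j$ this follows from (13). For $j<i<k$ it follows from (15), since $4\gamma^2\le\varepsilon_i$.

Now change the problem by

$$\Phi(z)\leftarrow\Phi(z)+(\nu_k^Tz)\,\lambda_k(z),\qquad
\psi_i(z)\leftarrow\psi_i(z)+\frac{\lambda_k(z^i)}{\varepsilon_i}\,(\nu_k^Tz)\,\chi(z/r)\quad(i<k). \tag{17}$$

By (15) and (16), each added term has derivatives up to order three of norm $O(\tau/r^2)$. The whole construction adds $O(N^2)$ terms. Their sum is $O(N^2r^3)=O(r)$, as promised.

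The data at an earlier fine point $(z^i,w^i)$ do not change. The values $\Phi(z^i)$ and $\psi(z^i)$ stay the same, because $\nu_k^Tz^i=0$. Our answers, defined below, satisfy $w^i-\psi(z^i)=\varepsilon_ie_i$, where $e_i$ is the $i$-th coordinate vector. So the only other quantity that enters the data is $\nabla\Phi(z^i)-\varepsilon_i\nabla\psi_i(z^i)$. It changes by

$$\lambda_k(z^i)\big(1-\chi(z^i/r)\big)\nu_k .$$

This is zero, since $\lambda_k$ is supported in $\|z\|<r/2$.

If $k\le N$, we answer the request with the point defined by

$$z^k+\nabla\Phi(z^k)=\bar u^k,\qquad w^k=\psi(z^k)+\varepsilon_ke_k. \tag{18}$$

At this moment $\psi_k\equiv0$. Hence (12) gives $\|\nabla_xL\|=D\varepsilon_k\le2^{-b_k}$, and the answer is admissible.

It remains to construct $\pi_k$. Put $t=\nu_k^Tz^k$. The function $\Phi$ before the change (17) is even in the coordinate $\nu_k^Tz$, so its derivative along $\nu_k$ at $z^k$ is $O(r|t|)$. Taking the scalar product of the first equation in (18) with $\nu_k$, we obtain

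$$t+\lambda_k(z^k)+O(r|t|)=0 .$$

Thus $\lambda_k(z^k)=\zeta t$ for some $|\zeta|\le2$. The function $\pi_k(z)=\lambda_k(z)-\zeta\nu_k^Tz$ vanishes at $z^k$, and it satisfies (13) by (15) and (16).

*Conclusion.* At every moment $\nabla\Phi(0)=\sum_k\delta_k\nu_k$ lies in $R^m\times\{0\}$. The current problem therefore has $x^*=0$ and $\bar u^*=\sum_k\delta_k\nu_k$. In particular $\|u^*\|=O(r)\le\rho$, so the problem belongs to $\mathcal P_m$.

If the method requests an $(N+1)$-st fine minimization, we keep the current problem and answer exactly from then on. This is case (A).

Otherwise the method stops after $l\le N$ fine minimizations. We make the change (17) once more, with $k=l+1$ and $u^k=\hat u$. The component along $\nu_{l+1}$ shows that

$$2^{-d}\ge\|\hat u-u^*\|\ge D\delta_{l+1}.$$

Put $a_k=\log(1/\delta_k)$. These numbers are nondecreasing: when $k$ increases by one, the old candidates in (14) do not increase, and the new one is smaller than $\delta_k$. By (14) they satisfy (10) with $7\log(2/r)$ in place of $8\beta$. Also $a_{l+1}\ge d+\log D$. Replace $a_k$ by $\min(a_k,d)$ for $k\le l$, and $a_{l+1}$ by $d$. For large $\beta_0$ this gives (B). ∎

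We now convert (10) into a bound for the work.

LEMMA 4.2. *Suppose that* (B) *holds. Let $16\beta<H<d$ and $\vartheta=1-16\beta/H$. Then*

$$\sum_ib_i\ge\vartheta\big(2d\log(d/H)-O(d)\big), \tag{19}$$

$$\sum_ib_i^\alpha\ge\vartheta^\alpha\big(c_\alpha d^\alpha-O(dH^{\alpha-1})\big)\qquad(\alpha>1). \tag{20}$$

Proof. For an interval $[a,a']\subset[0,d]$ of length $\ell$, put $\omega=\min(2\ell,a')$. Call the interval *late* if $a\ge a'/2$, so that $\omega=2\ell$. Call it *early* otherwise, so that $\omega=a'$. In both cases $\omega\ge\ell$.

We split $[a_0,a_{l+1}]$ recursively. If the current interval $[a_j,a_k]$ is longer than $H$, then (10) gives

$$B_{jk}\ge\omega-16\beta\ge\vartheta\omega>0 .$$

Choose $i$ with $j<i<k$ and $b_i=B_{jk}$, and split the interval into $[a_j,a_i]$ and $[a_i,a_k]$. No index $i$ is used twice. Hence

$$\sum_i b_i^\alpha\ge\vartheta^\alpha\sum\omega^\alpha,$$

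where the last sum runs over the intervals that are split. The final intervals have length at most $H$ and total length $d$.

Let $\alpha=1$. To a split of $\ell$ into $p\ell$ and $(1-p)\ell$ assign the entropy $E=-p\log p-(1-p)\log(1-p)\le1$. By telescoping,

$$\sum_{\text{split}}\ell E=d\log d-\sum_{\text{final}}\ell\log\ell\ge d\log(d/H).$$

We have $\omega\ge2\ell E$ for every late interval. The same holds for an early interval with $\min(p,1-p)\le\frac1{10}$, since then $E<\frac12$. Call the other split intervals *exceptional*. They satisfy $\omega\ge2\ell E-\ell$.

The exceptional intervals whose interior contains a given point $t$ are nested. Each is longer than $t/2$, and each is at most $\frac9{10}$ as long as the preceding one. So there are $O(\log(2d/t))$ of them. Integrating over $0<t<d$, we find that all exceptional intervals have total length $O(d)$. This proves (19).

Let $\alpha>1$, and write $c=c_\alpha$ and $c'=c+2^\alpha$. Define

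$$\Pi(a,a')=\begin{cases}\kappa(a'-a)^\alpha&\text{for a late interval},\\ c\,a'^\alpha-c'a^\alpha&\text{for an early interval}.\end{cases}$$

By (7), every late interval satisfies

$$c\,a'^\alpha\le a'^\alpha+c\,a^\alpha+\kappa(a'-a)^\alpha. \tag{21}$$

Since $a'\le2a$ there, it follows that for all intervals

$$\Pi(a,a')\ge c\,a'^\alpha-c'a^\alpha. \tag{22}$$

We claim that for $a\le t\le a'$,

$$\Pi(a,a')\le\omega^\alpha+\Pi(a,t)+\Pi(t,a'). \tag{23}$$

If $[a,a']$ is late, so are both parts. Then (23) follows from convexity and the identity $\kappa=2^\alpha+2^{1-\alpha}\kappa$. If $[a,a']$ is early, we apply (22) to $[a,t]$, and it suffices to show that

$$c\,a'^\alpha\le a'^\alpha+c\,t^\alpha+\Pi(t,a').$$

For late $[t,a']$ this is (21). For early $[t,a']$ it reduces to $(2t)^\alpha\le a'^\alpha$. This proves (23).

Sum (23) over all splits. We have $\Pi(0,d)=cd^\alpha$, and every interval satisfies $\Pi\le\max(\kappa,2^\alpha c)\,\ell^\alpha$. So the final intervals contribute at most $O(dH^{\alpha-1})$, and (20) follows. ∎

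Proof of Proposition 2.3. By Proposition 3.3, only the lower bounds remain. Apply Lemma 4.1 with $N=\lfloor M/2\rfloor-1$. Both choices of $\beta$ below are admissible for large $M$.

(i) Take $\beta=5d(\log M)/M$ and $H=\beta\log M$. In case (A) the work exceeds $(N+1)\beta\ge2d\log M$. In case (B) we have $\vartheta=1-16/\log M$ and $\log(d/H)=\log M-O(\log\log M)$. So (19) gives the assertion.

(ii) Take $\beta=dM^{-1/(2\alpha)}$ and $H=\sqrt{\beta d}$. In case (A) the work exceeds $(N+1)\beta^\alpha\ge d^\alpha\sqrt M/3$. In case (B) we have $\vartheta\to1$ and $H/d\to0$. So (20) gives the assertion. ∎

Finally we show that both the oscillation of the tolerances and the smoothness condition (3) are needed.

PROPOSITION 4.3. *Let $\alpha=1$. There is $c>0$ such that the following holds for all sufficiently large $m$ and $d$.*

(i) *If a first-order multiplier method finds $d$ digits and never decreases the number of digits from one minimization to the next, its worst-case work is at least $c\,d\min(\sqrt m,\,d/\log d)$.*

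(ii) *If condition* (3) *is removed from Definition 2.1, every first-order multiplier method that finds $d$ digits has worst-case work at least $c\,d\min(m,\,d/\log d)$.*

Proof. (i) Put $T=\min(\sqrt m,\,d/\log d)$. Apply Lemma 4.1 with $N=\lfloor T^2/2\rfloor-1$ and $\beta=2d/T$. In case (A) the work is at least $(N+1)\beta\ge dT/2$.

In case (B), inequality (10) with $j=k-1$ and with $j=0$ gives

$$a_k\le a_{k-1}+8\beta,\qquad a_k\le B_{0k}+8\beta .$$

By the first inequality, at least $\lfloor T/32\rfloor$ indices $k\le l$ have $a_k\ge d/2$. By the second and by monotonicity, each of them has $b_k\ge B_{0k}\ge d/4$ once $T\ge64$.

(ii) Put $t=2^{-d/2}$. Replace a problem (11) by the problem with data $t^2f(x/t)$ and $tg(x/t)$. Its Hestenes–Powell map is $tG(u/t)$. Since (2) and (4) hold globally for (11), the new problem belongs to the enlarged class.

The given method therefore induces a method that finds $d/2$ digits on the problems (11). A minimization with $b$ digits becomes one with $b-d/2$ digits. The proof of Lemma 4.1 uses only the problems (11) and does not use the restriction $b\ge1$, so it applies to the induced method.

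Take $N=\lfloor M/2\rfloor-1$ and $\beta=\log d$. Either more than $N$ minimizations are fine, or $a_k\le a_{k-1}+8\beta$ gives $l+1\ge d/(16\log d)$. Each fine minimization corresponds to an original one with more than $d/2$ digits, which proves the assertion. ∎

**References**

[1] D. P. Bertsekas, *Combined primal-dual and penalty methods for constrained minimization*, SIAM J. Control 13 (1975), 521–544.

[2] R. A. Tapia, *Diagonalized multiplier methods and quasi-Newton methods for constrained optimization*, J. Optim. Theory Appl. 22 (1977), 135–194.

[3] Nguyen Dinh Hoa, *On the convergence of the multiplier methods with approximate minimization*, Univ. Iagel. Acta Math. 24 (1984).

[4] Y.-F. Liu, X. Liu, S. Ma, *On the non-ergodic convergence rate of an inexact augmented Lagrangian framework for composite convex programming*, arXiv:1603.05738.

[5] A. Sujanani, S. Ghadimi, H. Wolkowicz, *Optimal nonergodic primal-dual complexity of efficient inexact parameter-free augmented Lagrangian methods*, arXiv:2608.03170.

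[6] P. Alfeld, *Fixed point iteration with inexact function values*, Math. Comp. 38 (1982), 87–98.

[7] G. Van Dessel, F. Glineur, *Optimal inexactness schedules for tunable oracle-based methods*, Optim. Methods Softw. (2024).

[8] R. P. Brent, *The complexity of multiple-precision arithmetic*, in: The Complexity of Computational Problem Solving, Univ. of Queensland Press, 1976, 126–165.

[9] R. P. Brent, S. Winograd, P. Wolfe, *Optimal iterative processes for root-finding*, Numer. Math. 20 (1973), 327–341.

[10] U. Jang, E. K. Ryu, *Higher-order derivatives do not accelerate the computation of fixed points*, arXiv:2607.05947.

[11] R. S. Dembo, S. C. Eisenstat, T. Steihaug, *Inexact Newton methods*, SIAM J. Numer. Anal. 19 (1982), 400–408.

[12] D. A. Knoll, D. E. Keyes, *Jacobian-free Newton–Krylov methods: a survey of approaches and applications*, J. Comput. Phys. 193 (2004), 357–397.

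[13] A. Kiełbasiński, *Iterative refinement for linear systems in variable-precision arithmetic*, BIT 21 (1981), 97–103.

[14] A. S. Nemirovsky, D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[15] D. P. Bertsekas, *Constrained Optimization and Lagrange Multiplier Methods*, Academic Press, 1982.
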